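# The Linear Functional Strategy with More Kernels than Examples

Claude

*Autonomous unpublished manuscript*

The linear functional strategy for Multiple Kernel Learning (MKL) trains one predictor per kernel and combines the predictors by least squares on the same sample. Its theory requires an invertible Gram matrix, which is impossible when the number $p$ of kernels exceeds the sample size $m$. We determine what the method computes in this case, in a model where most kernels act on irrelevant variables. The aggregate interpolates the data, and we find its asymptotic form with exact constants. It is never consistent for regression. However, if $mN\ll p\ll m^2/N$, where $N$ is the effective dimension of one kernel, it is asymptotically a positive multiple of the best linear aggregator, so its sign can be Bayes optimal. For $p\ll mN$, and again for $p\gg(m/N)^3$, it classifies no better than a coin toss. With linear kernels it attains the optimal rate among all interpolating classifiers for $m\ll p\lesssim m^2$, without logarithmic factors.

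**Keywords:** linear functional strategy, Multiple Kernel Learning, stacking, interpolation, benign overfitting

## 1. INTRODUCTION

We consider the prediction of a real output $v$ from an input $u$ on the basis of a training set $z=\{(u_i,v_i)\}_{i=1}^m$. Given Mercer kernels $K_1,\dots,K_p$ with reproducing kernel Hilbert spaces $X_{K_j}$, let $x_j$ be the minimizer of the Tikhonov functional

$$\frac1m\sum_{i=1}^m(v_i-x(u_i))^2+\alpha\|x\|^2_{X_{K_j}}.\tag{1}$$

Pereverzyev and Tkachenko [1] proposed to replace iterative MKL algorithms, such as SimpleMKL [2], by one linear solve. With $\mathbf X=(x_j(u_i))\in\mathbb R^{m\times p}$ and $\mathbf v=(v_i)$, their linear functional strategy (MKL-LFS) returns

$$x_z=\sum_{j=1}^p\tilde c_jx_j,\qquad \tilde G\tilde c=\tilde g,\qquad \tilde G=\mathbf X^\top\mathbf X/m,\quad \tilde g=\mathbf X^\top\mathbf v/m.\tag{2}$$

Their theorem compares $x_z$ with the best linear combination of the $x_j$ and assumes that $\tilde G$ is invertible. This forces $p\le m$. Yet three of their five experiments use 442, 442 and 793 kernels on data sets with at most 351 examples, and the reported classification accuracy stays within two percentage points of SimpleMKL. This suggests our question: *what does MKL-LFS compute when there are more kernels than examples?* The choice among the solutions of (2) is not specified in [1]. We take the one of minimal Euclidean norm.

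Method (2) is a form of stacking [3], and Breiman [4] already warned against fitting the weights to in-sample predictions. Penalized remedies for linear smoothers were analyzed by Bellec [5] and recently by Peng [6]. However, the worst-case price of linear aggregation is of order $p/m$ even for fixed functions [7], so bounds of this type are uninformative for $p>m$.

Much is known about minimal-norm interpolation with features that do not depend on the outputs [8, 9]. Irrelevant features act as a ridge penalty [10]. A large implicit ridge can destroy regression while preserving classification [11, 12], and rescaling may then help [13]. For sparse linear models, minimal $\ell_1$-norm interpolation converges only logarithmically [14], whereas norms between $\ell_1$ and $\ell_2$ give polynomial rates [15]. The exact analysis of learned features by Ba et al. [16] fits the second stage on a fresh sample. None of these results covers (2), where every feature has been fitted to the very outputs that are then interpolated.

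Our answer is that, when all but finitely many kernels are uninformative,

$$x_z\approx\theta\,(f^\lambda+\nu Z),\qquad \theta\asymp\frac1N,\qquad\lambda\asymp\frac{pN}{m^2},\qquad\nu^2\asymp\frac{mN}{p}.$$

Here $f^\lambda$ is the ridge aggregator of the informative predictors and $Z$ is independent standard Gaussian noise. The factor $\theta$ is the new effect. Reusing the outputs inflates the learned features in the single direction $\mathbf v$. This shrinks the whole predictor, even when the implicit ridge vanishes, but it does not change the direction of the signal.

In the next section we prove this formula and identify its constants. We then illustrate it for additive and linear models, and close with a discussion of its scope.

## 2. MAIN RESULTS

The examples are drawn independently from a distribution with input marginal $\rho_U$ and regression function $x^\dagger(u)=\mathbb E(v|u)$. For functions, $\|\cdot\|$ is the norm of $L_2(\rho_U)$, and for operators it is the operator norm. Euclidean and RKHS norms are written $|\cdot|$. All limits refer to $m\to\infty$, and the constants in $\lesssim$ and $\asymp$ do not depend on $m$. We make three assumptions.

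**(A1)** The input is $u=(u^0,u^1,\dots,u^q)$, where $\liminf q/m>1$. The pair $(u^0,v)$ has a fixed law, $v$ is bounded, and $\mathbb Ev^2=1$. The sources $u^1,\dots,u^q$ are i.i.d. with a fixed law $\mu$ and are independent of $(u^0,v)$. There are $p=s+q$ kernels, with $s$ fixed. The kernels $K_1,\dots,K_s$ act on $u^0$, and $K_{s+j}$ is a fixed bounded kernel $K$ acting on $u^j$. As usual in additive models, $K$ is centered: $\int K_t\,d\mu(t)=0$, where $K_t=K(t,\cdot)$.

Let $L=\int K_t\otimes K_t\,d\mu(t)$, which we suppose to be nonzero, and put

$$\psi(t)=(L+\alpha)^{-1/2}K_t,\qquad C=L(L+\alpha)^{-1},\qquad N_1=\operatorname{tr}C,\qquad N=\operatorname{tr}C^2.$$

**(A2)** The parameter $\alpha=\alpha_m\in[1/m,1]$ is such that $\sup_t|\psi(t)|^2\lesssim N$ and $N^2\log m=o(m)$.

Thus $1\lesssim N\le N_1\lesssim N$. For fixed $\alpha$, as in the experiments of [1], (A2) always holds.

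**(A3)** For $j\le s$, the predictor $x_j$ converges in probability to a fixed function $f_j(u^0)$, both in $L_2(\rho_U)$ and in the empirical $L_2$-norm. The random variables $f_1,\dots,f_s,v$ are linearly independent, and $g=(\mathbb E\,vf_j)_{j\le s}\neq0$.

The convergence in (A3) is the usual one for Tikhonov regularization. For bounded kernels it holds if $\alpha$ is fixed, or if $\alpha\to0$ and $\alpha m/\log m\to\infty$.

We now define the constants that appear in the result. Let $\sigma_k$ be the eigenvalues of $C$, let $\eta_k$ be independent standard Gaussian variables, and set

$$T=N^{-1}\sum_k\sigma_k^2\eta_k^2,\qquad Y=N^{-1}\sum_k\sigma_k\eta_k^2.$$

Let $\delta>0$ solve $\mathbb E[\delta T/(1+\delta T)]=m/q$. With $F=(1+\delta T)^{-1}$ and $\chi=\mathbb E[TF]/\mathbb E[TF^2]$, put

$$a_0=\mathbb E[TF],\quad b_0=\mathbb E[Y^2F],\quad a_1=\chi\,\mathbb E[T^2F^2],\quad b_1=\chi\,\mathbb E[TY^2F^2].\tag{3}$$

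**Conventions for the proofs.** To prove convergence in probability, it suffices to do so along some subsequence of an arbitrary subsequence. We may therefore assume that $q/m\to\gamma\in(1,\infty]$, that $\alpha$ and $N_1/N$ converge, and that either $N\to\infty$ or $N$ is bounded.

In the first case the variances of $T$ and $Y$ tend to zero. In the second case $C$ converges in trace norm, because either $\lim\alpha>0$ or $L$ has finite rank. In both cases $(T,Y)$ has bounded moments and converges in law to an almost surely positive pair. Hence $\delta$ has a finite limit, which is zero exactly when $\gamma=\infty$, and the numbers (3) are $\asymp1$.

We may also assume that the convergence in (A3) is almost sure, and we condition on all pairs $(u_i^0,v_i)$. Rescaling $\mathbf v$ rescales each $x_j$ and leaves $\tilde c$ unchanged. Since $|\mathbf v|^2/m\to1$, we may take $|\mathbf v|^2=m$. Put

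$$e=\mathbf v/\sqrt m,\qquad P=I-ee^\top,\qquad J=P+N^{-1/2}ee^\top,$$

and note that $\max_i|e_i|\lesssim m^{-1/2}$. The symbols $O_*$ and $o_*$ denote bounds that hold in $L^k$ for every fixed $k<\infty$.

We first describe a single uninformative predictor. Let $t_1,\dots,t_m$ be i.i.d. with law $\mu$, let $x$ minimize (1) for the kernel $K$ and the data $(t_i,v_i)$, and define

$$\zeta=\sqrt{m/N}\;J\,(x(t_i))_{i=1}^m,\qquad \tau=m\|x\|^2/N.\tag{4}$$

**Lemma 1.** *The following statements hold uniformly over unit vectors $a\perp e$ and matrices $B$ with $\|B\|\le1$.*

*(a) The variables $\tau$, $\langle\zeta,a\rangle$ and $\langle\zeta,e\rangle$ are $O_*(1)$, and $\sup|x|=O_*(N/\sqrt m)$.*

*(b) $\mathbb E|\zeta^\top B\zeta-\tau\operatorname{tr}B|=o(m)$.*

*(c) $\mathbb E[\langle\zeta,e\rangle\langle\zeta,a\rangle]=o(N^{-1/2})$.*

*(d) The variables $\tau$ and $T$ have the same limit law. For each bounded Lipschitz function $\Phi$, in operator norm,*

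$$\mathbb E[\Phi(\tau)\zeta\zeta^\top]=\mathbb E[\Phi(T)T]\,P+\mathbb E[\Phi(T)Y^2]\,ee^\top+o(1).$$

*Proof.* The vectors $\psi_i=\psi(t_i)$ are centered and have covariance $C$. For any unit vector $a$ let $w_a=\sum_ia_i\psi_i$, and put

$$w=w_e,\qquad\Delta=\frac1m\sum_i\psi_i\otimes\psi_i-C,\qquad h=(I+\Delta)^{-1}w.$$

Then $x(t)=m^{-1/2}\langle\psi(t),h\rangle$, so that for $a\perp e$

$$\langle\zeta,a\rangle=\frac{\langle w_a,h\rangle}{\sqrt N},\qquad\langle\zeta,e\rangle=\frac{\langle w,h\rangle}{N},\qquad\tau=\frac{\langle h,Ch\rangle}{N}.\tag{5}$$

We use the operator Bernstein inequality ([17], Theorem 7.7.1; see [18] for Hilbert spaces). If $\Xi_i$ are independent centered self-adjoint operators with $\|\Xi_i\|\le\ell$ and $\sum\mathbb E\Xi_i^2\preceq V$, then for $y\ge\|V\|^{1/2}+\ell/3$

$$\mathbb P\Big(\Big\|\sum\Xi_i\Big\|\ge y\Big)\le\frac{8\operatorname{tr}V}{\|V\|}\exp\Big(-\frac{y^2/2}{\|V\|+\ell y/3}\Big).$$

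For $\Delta$ we can take $\ell\asymp N/m$ and $V=\ell C$. Also $\|\Delta\|\lesssim N$ always. Hence $\|\Delta\|=O_*(\sqrt{N\log m/m})=o_*(N^{-1/2})$, and $\mathbb P(\|\Delta\|>1/2)$ decays faster than any power of $m$. On this exceptional event we still have $\|(I+\Delta)^{-1}\|\le1+\|L\|/\alpha\lesssim m$. The Marcinkiewicz–Zygmund inequality gives $|w_a|=O_*(\sqrt N)$. Therefore

$$|h-w|=o_*(1),\qquad |h|=O_*(\sqrt N).\tag{6}$$

(a) The bounds on $\tau$ and $\sup|x|$ follow from (6). For any unit vector $a$, the sum $\sum_ia_ie_i(|\psi_i|^2-N_1)$ is $O_*(N/\sqrt m)$. Thus

$$\langle w_a,h\rangle=N_1\langle a,e\rangle+U_a+o_*(\sqrt N),\qquad U_a=\sum_{i\ne l}a_ie_l\langle\psi_i,\psi_l\rangle.\tag{7}$$

By decoupling ([19], Theorem 3.1.1), the $L^k$-norm of $U_a$ is at most a constant times that of $\sum_ia_i\sum_{l\neq i}e_l\langle\psi_i,\psi'_l\rangle$, where $(\psi_l')$ is an independent copy of $(\psi_l)$. Given $\psi_i$, the inner sum has variance $\lesssim N$ and terms of size $\lesssim N/\sqrt m$, so it is $O_*(\sqrt N)$. The Marcinkiewicz–Zygmund inequality, applied given $(\psi'_l)$, now yields $U_a=O_*(\sqrt N)$. Together with (5), this proves (a).

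(b) Let $B'=JBJ$, so that $\|B'\|\lesssim1$ and $\operatorname{tr}B'=\operatorname{tr}B+O(1)$. We have

$$\zeta^\top B\zeta-\tau\operatorname{tr}B'=N^{-1}\langle h,\Theta h\rangle,\qquad\Theta=\sum_{i,l}B'_{il}\,\psi_i\otimes\psi_l-C\operatorname{tr}B'.$$

The centered summands of $\Theta$ with different index sets $\{i,l\}$ are orthogonal. Hence $\mathbb E\|\Theta\|_{HS}^2\lesssim N^2\|B'\|_{HS}^2\lesssim N^2m$. By (6), the expectation in (b) is $O(N\sqrt m)=o(m)$.

(c) Since $\mathbb E\langle\psi_1,\psi_2\rangle^2=N$, for unit vectors $a,a'$ we have

$$\mathbb EU_aU_{a'}=N\big(\langle a,a'\rangle+\langle a,e\rangle\langle a',e\rangle+O(1/m)\big).\tag{8}$$

By (5), (7) and (8), the expectation in (c) equals $(N_1/N)\,\mathbb E\langle\zeta,a\rangle+o(N^{-1/2})$.

Write $(x(t_i))_i=S\mathbf v$, where $S_{il}=\langle\psi_i,(I+\Delta)^{-1}\psi_l\rangle/m$ is the hat matrix. By exchangeability and $a\perp\mathbf v$,

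$$|\mathbb E\langle\zeta,a\rangle|=\sqrt{m/N}\;\Big|\mathbb ES_{12}\sum_ia_i\sum_lv_l\Big|\le N^{-1/2}m^2|\mathbb ES_{12}|.$$

It thus suffices to show that $|\mathbb ES_{12}|\lesssim N^2/m^3$.

Let $\Gamma=(I-C+m^{-1}\sum_{i\ge3}\psi_i\otimes\psi_i)^{-1}$ and $k_{il}=\langle\psi_i,\Gamma\psi_l\rangle/m$ for $i,l\le2$. The Woodbury identity gives

$$S_{12}=\frac{k_{12}}{(1+k_{11})(1+k_{22})-k_{12}^2}=\frac{k_{12}}{(1+k_{11})(1+k_{22})}+O(|k_{12}|^3).$$

The event $\|\Gamma\|>3$ has probability smaller than any power of $1/m$, and $|S_{12}|\le1$. We may therefore condition on $\Gamma$ with $\|\Gamma\|\le3$. Then $|k_{il}|\lesssim N/m$ and $\mathbb Ek_{12}^2\lesssim N/m^2$, so $\mathbb E|k_{12}|^3\lesssim N^2/m^3$. The main term has expectation $\langle\bar\psi,\Gamma\bar\psi\rangle/m$, where

$$\bar\psi=\mathbb E\frac{\psi_1}{1+k_{11}}=-\mathbb E\frac{k_{11}\psi_1}{1+k_{11}}.$$

Since $\|C\|\le1$, we have $|\bar\psi|\le(\mathbb Ek_{11}^2)^{1/2}\lesssim N/m$. This proves (c).

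(d) The variable $\langle w,Cw\rangle$ has mean $N$ and variance $O(N^2/m+\operatorname{tr}C^4)=O(N)$. If $N\to\infty$, it follows that $\tau\to1$ in probability, and (d) is a consequence of (a), (c), (7) and (8).

Let $N$ be bounded, and take any sequence of unit vectors $a\perp e$. Now $\psi$ is bounded, so for fixed $y,y'\in X_K$ a Taylor expansion gives

$$\mathbb E\exp(\mathrm i\langle e_ly+a_ly',\psi\rangle)=\mathbb E\exp(\mathrm ie_l\langle y,\psi\rangle)\;\mathbb E\exp(\mathrm ia_l\langle y',\psi\rangle)\;\exp(-e_la_l\langle y,Cy'\rangle)+O\big(|e_la_l|(|e_l|+|a_l|)\big).$$

The error terms sum to $O(m^{-1/2})$, and $\sum_le_la_l=0$. Multiplying over $l$, we see that the characteristic function of $(w,w_a)$ factorizes asymptotically.

The pair $(w,w_a)$ is tight, because $C$ converges in trace norm. Its subsequential limits therefore have independent centered components, each with covariance $\lim C$. The first component is Gaussian by Lindeberg's theorem. All moments are bounded, so we may pass to the limit in (5) and integrate first over the second component. This gives (d). □

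Let $(\zeta_j,\tau_j)$, $j\le q$, be the i.i.d. pairs (4) associated with the predictors $x_{s+j}$. Put

$$A=\frac1q\sum_j\zeta_j\zeta_j^\top,\qquad A'=\frac1q\sum_j\tau_j\zeta_j\zeta_j^\top,\qquad A_{-j}=A-\frac1q\zeta_j\zeta_j^\top.$$

The next proof combines the standard leave-one-out treatment of resolvents [9, 20, 21] with Mendelson's small-ball method [22].

**Lemma 2.** *(a) There is $\varepsilon_0>0$ such that, with probability tending to one, $A_{-j}\succeq\varepsilon_0I$ for all $j$.*

*(b) For deterministic unit vectors $r,r'$,*

$$r^\top A^{-1}r'=r^\top\Big(\frac P{a_0}+\frac{ee^\top}{b_0}\Big)r'+o_P(1),$$

$$r^\top A^{-1}A'A^{-1}r'=r^\top\Big(\frac{a_1P}{a_0^2}+\frac{b_1ee^\top}{b_0^2}\Big)r'+o_P(1).$$

*(c) For deterministic unit vectors $a\perp e$, we have $a^\top A^{-1}e=o_P(N^{-1/2}+\sqrt{m/q})$.*

*Proof.* In this proof $(T,Y)$, $\delta$ and the numbers (3) stand for their limits. Fix $\varepsilon>0$ and a Lipschitz function $\omega$ with values in $[1/2,2]$, and write $\omega_j=\omega(\tau_j)$. For $n\le q$ let

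$$Q=\Big(\frac1q\sum_{j\le n}\omega_j\zeta_j\zeta_j^\top+\varepsilon I\Big)^{-1},\qquad\hat\delta=\frac{\operatorname{tr}Q}q.$$

Let $Q_j$ be the same resolvent without the $j$-th term, so that $Q_j=Q$ for $j>n$. For $j\le n$ put $\kappa_j=\omega_j\zeta_j^\top Q_j\zeta_j/q$.

The Sherman–Morrison formula gives $Q\zeta_j=Q_j\zeta_j/(1+\kappa_j)$ and $|\operatorname{tr}Q-\operatorname{tr}Q_j|\le1/\varepsilon$. By Lemma 1(b), $\mathbb E|\kappa_j-\omega_j\tau_j\hat\delta|\to0$. Taking the trace of $QQ^{-1}=I$, we get

$$\frac mq=\varepsilon\hat\delta+\frac1q\sum_{j\le n}\frac{\kappa_j}{1+\kappa_j}=\varepsilon\hat\delta+\frac nq\,\mathbb E_T\frac{\hat\delta\,\omega(T)T}{1+\hat\delta\,\omega(T)T}+o_P(1).\tag{9}$$

The last step uses the law of large numbers, uniformly over $\hat\delta\in[0,1/\varepsilon]$.

(a) Take $\omega=1$, with $n=\lceil(q+m)/2\rceil$ if $\gamma<\infty$ and $n=0$ otherwise. Since $\gamma>1$ and $T>0$, (9) shows that $\hat\delta\le\delta_*$ with probability tending to one, where $\delta_*$ does not depend on $\varepsilon$. Condition on $\zeta_1,\dots,\zeta_n$ satisfying this bound. For large $m$ we then have $\operatorname{tr}Q_j\le2\delta_*q$ for all $j$.

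Fix $j$, and let $E$ be the set of unit vectors $r$ with $r^\top Q_j^{-1}r\le2\varepsilon$. Unit vectors outside $E$ satisfy $r^\top A_{-j}r>\varepsilon$. On $E$ we use the $k\asymp q$ vectors $\zeta_l$ with $l>n$, $l\neq j$. The small-ball inequality ([22]; [23], Proposition 5.1) states that for $\xi,y>0$, with probability at least $1-\exp(-y^2/2)$,

$$\inf_{r\in E}\Big(\sum_l\langle\zeta_l,r\rangle^2\Big)^{1/2}\ge\xi\sqrt k\,\inf_{r\in E}\mathbb P(|\langle\zeta,r\rangle|\ge2\xi)-2\mathcal W-\xi y.$$

Here $\mathcal W=\mathbb E\sup_{r\in E}\langle r,k^{-1/2}\sum_l\pm\zeta_l\rangle$, with independent random signs.

By Lemma 1(a,d) and the Paley–Zygmund inequality, the probability on the right is bounded below for a suitable constant $\xi$. By the Cauchy–Schwarz inequality,

$$\mathcal W^2\le2\varepsilon\operatorname{tr}(Q_j\,\mathbb E\zeta\zeta^\top)\lesssim\varepsilon\delta_*q.$$

Choose $\varepsilon$ small, and let $y$ be a small multiple of $\sqrt q$. The lower bound is then $\gtrsim\sqrt q$, and a union bound over $j$ proves (a).

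(b) By polarization we may take $r'=r$. Let $n=q$. By (9), $\hat\delta$ converges in probability to the unique root $\delta_{\varepsilon,\omega}$ of the limiting equation. Put

$$\Phi(t)=\frac{\omega(t)}{1+\delta_{\varepsilon,\omega}\,\omega(t)t},\qquad M_\varepsilon=\mathbb E[\Phi(T)T]P+\mathbb E[\Phi(T)Y^2]ee^\top+\varepsilon I,\qquad \bar r=M_\varepsilon^{-1}r.$$

By Lemma 1(a), a bilinear form of $Q-Q_j$ in bounded deterministic vectors is $O_*(1/q)$. Using this fact and Lemma 1(a,d), we obtain

$$r^\top\bar r=\mathbb E\,r^\top QQ^{-1}\bar r=\mathbb E\frac{\omega_1(r^\top Q_1\zeta_1)(\zeta_1^\top\bar r)}{1+\kappa_1}+\varepsilon\,\mathbb E\,r^\top Q\bar r=\mathbb E\,r^\top QM_\varepsilon\bar r+o(1).$$

Thus $\mathbb E\,r^\top Qr=r^\top M_\varepsilon^{-1}r+o(1)$. The variance of $r^\top Qr$ is $O(1/q)$ by the Efron–Stein inequality.

Let $A_\omega=q^{-1}\sum_j\omega_j\zeta_j\zeta_j^\top$. On the event in (a) we have $\|A_\omega^{-1}-Q\|\lesssim\varepsilon$. Letting $\varepsilon\to0$ after $m\to\infty$ gives

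$$r^\top A_\omega^{-1}r=r^\top M_0^{-1}r+o_P(1).\tag{10}$$

For $\omega=1$ this is the first claim.

For the second claim take $\omega(t)=1+y\min(t,\ell)$ with $|y|\le1/(2\ell)$, and pass to a subsequence on which $\langle r,e\rangle$ converges. The left side of (10) is convex in $y$ and its limit is differentiable, so the derivatives at $y=0$ converge as well. Implicit differentiation gives

$$\partial_y\Phi(T)\big|_{y=0}=\big(\min(T,\ell)-\delta'T\big)F^2,\qquad\delta'=-\delta\,\frac{\mathbb E[\min(T,\ell)TF^2]}{\mathbb E[TF^2]}.$$

As $\ell\to\infty$, this derivative tends to $\chi TF^2$, which produces $a_1$ and $b_1$.

It remains to remove the truncation in $A'$. On the event in (a),

$$|\zeta_j^\top A^{-1}r|\le|\zeta_j^\top A_{-j}^{-1}r|\,\mathbf 1\{A_{-j}\succeq\varepsilon_0I\}=O_*(1).\tag{11}$$

Hence $q^{-1}\sum_j(\tau_j-\ell)_+(\zeta_j^\top A^{-1}r)^2$ has expectation $O(1/\ell)$ on that event. This proves (b).

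(c) If $\gamma<\infty$, the claim follows from (b). Let $\gamma=\infty$ and $M=\mathbb E\zeta\zeta^\top$. By Lemma 1(c,d) and block inversion, $\|M^{-1}\|\lesssim1$ and $a^\top M^{-1}e=o(N^{-1/2})$. We use the identity

$$A^{-1}=M^{-1}-M^{-1}(A-M)M^{-1}+M^{-1}(A-M)A^{-1}(A-M)M^{-1}.$$

For bounded deterministic $r,r'$, Lemma 1(a) gives $\mathbb E(r^\top(A-M)r')^2\lesssim1/q$ and $\mathbb E|(A-M)r|^2\lesssim m/q$. The last two terms therefore contribute $O_P(q^{-1/2}+m/q)=o_P(\sqrt{m/q})$. □

We can now describe MKL-LFS. Let $G=(\mathbb Ef_jf_l)_{j,l\le s}$, and define

$$\lambda=\frac{a_0qN}{m^2},\qquad c^\lambda=(G+\lambda I)^{-1}g,\qquad f^\lambda=\sum_{j\le s}c^\lambda_jf_j,\qquad R=1-\langle g,c^\lambda\rangle.$$

With $D=Nb_0/a_0$ and $W=\|f^\lambda\|^2-(1-R)^2$, put

$$\theta=\frac1{1+(D-1)R},\qquad\nu^2=\frac mq\cdot\frac{a_1W+Nb_1R^2}{a_0^2}.\tag{12}$$

We write $f^0$ and $R_0$ for the values at $\lambda=0$. Thus $f^0$ is the projection of $x^\dagger$ onto the span of the $f_j$, and $R_0=\mathbb E(v-f^0)^2>0$. Since $R_0\le R\le1$,

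$$\theta\asymp1/N,\qquad\nu^2\asymp mN/q,\qquad\|f^\lambda\|\asymp1/(1+\lambda).\tag{13}$$

**Theorem 1.** *Assume (A1)–(A3). Split the minimal-norm MKL-LFS predictor as $x_z=x^{\rm I}+x^{\rm II}$, where $x^{\rm I}=\sum_{j\le s}\tilde c_jx_j$. With probability tending to one, $x_z(u_i)=v_i$ for all $i$. Moreover,*

$$\|x^{\rm I}-\theta f^\lambda\|=o_P\Big(\theta\,\frac{1+\nu}{1+\lambda}\Big),\qquad\|x^{\rm II}\|=\theta\nu\,(1+o_P(1)).\tag{14}$$

*Given the training set, let $(u,v)$ be a new example. Then $Z=x^{\rm II}(u)/\|x^{\rm II}\|$ is independent of $(u^0,v)$, and the Kolmogorov distance between its law and the standard Gaussian law is $o_P(1)$.*

*Proof.* By Lemma 2(a), $\mathbf X$ has rank $m$ with probability tending to one. Then $\tilde c=(c,d)\in\mathbb R^s\times\mathbb R^q$ is the minimal-norm solution of $\mathbf X\tilde c=\mathbf v$.

Let $\mathbf X_0$ consist of the first $s$ columns of $\mathbf X$, and put $\hat g=\mathbf X_0^\top\mathbf v/m$ and $V=P\mathbf X_0/\sqrt m$. By (A3), $\hat g\to g$ and $V^\top V\to H:=G-gg^\top$, where $H$ is positive definite. By (4), the interpolation constraint reads

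$$\sum_jd_j\zeta_j=\frac m{\sqrt N}\,r,\qquad r=N^{-1/2}(1-\langle\hat g,c\rangle)\,e-Vc.$$

For given $c$, its minimal-norm solution is

$$d_j=\frac m{q\sqrt N}\,\zeta_j^\top A^{-1}r,\qquad|d|^2=\frac{m^2}{qN}\,r^\top A^{-1}r.\tag{15}$$

Hence $c$ minimizes $\lambda|c|^2+a_0r^\top A^{-1}r$.

The vector $r$ lies in a subspace of dimension $s+1$ that does not depend on the $\zeta_j$. Applying Lemma 2 to an orthonormal basis of this subspace, we write the objective as

$$\lambda|c|^2+c^\top(H+o_P(1))c+\frac{1+o_P(1)}D(1-\langle\hat g,c\rangle)^2-2(1-\langle\hat g,c\rangle)\langle\beta,c\rangle,$$

where $\beta=a_0N^{-1/2}V^\top A^{-1}e$. By Lemma 2(c) and (13), $|\beta|=o_P(\theta(1+\nu))$. Note that $\theta(1+\nu)\lesssim N^{-1/2}\lesssim1$. The normal equations are therefore

$$\big(\lambda I+H+gg^\top/D+o_P(1)\big)\,c=g/D+o_P(\theta(1+\nu)).\tag{16}$$

Without the error terms, their solution is $\theta c^\lambda$, because

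$$\big(\lambda I+G-(1-1/D)gg^\top\big)c^\lambda=\frac{1+(D-1)R}{D}\,g.$$

The inverse of the matrix in (16) has norm $O_P(1/(1+\lambda))$. Thus

$$|c-\theta c^\lambda|=o_P\Big(\theta\,\frac{1+\nu}{1+\lambda}\Big).\tag{17}$$

Together with (A3), this gives the first part of (14).

At a new input, the values $x_{s+j}(u)$ are independent and centered, with variances $N\tau_j/m$. By (15) and Lemma 2(b),

$$\|x^{\rm II}\|^2=\frac mq\,r^\top A^{-1}A'A^{-1}r=(1+o_P(1))\,\frac mq\left(\frac{a_1|Vc|^2}{a_0^2}+\frac{b_1(1-\langle\hat g,c\rangle)^2}{Nb_0^2}\right).$$

From (17) we get $|Vc|^2=\theta^2W+o_P(1/N)$ and $1-\langle\hat g,c\rangle=\theta DR+o_P(1)$, where $\theta DR\asymp1$. Substituting $D=Nb_0/a_0$ proves the second part of (14).

Finally, $|r|=O_P(N^{-1/2})$, and the maximum of $q$ variables with bounded fourth moments is $O_P(q^{1/4})$. Applying (11) to the basis above, and using (15) and Lemma 1(a), we obtain

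$$\max_j|d_j|\sup|x_{s+j}|=O_P(\sqrt m\,q^{-3/4}).$$

By the Berry–Esseen theorem, the Kolmogorov distance in question is at most a constant times this quantity divided by $\|x^{\rm II}\|$. Since $\theta\nu\asymp\sqrt{m/(qN)}$, the distance is $O_P(\sqrt N\,q^{-1/4})=o_P(1)$. □

Theorem 1 shows that the direction of $x_z$ is governed by the signal-to-noise ratio

$$\mathrm{SNR}=\frac{\|f^\lambda\|^2}{\nu^2}\asymp\min\Big(\frac p{mN},\ \frac{m^3}{pN^3}\Big).\tag{18}$$

**Corollary 1.** *Assume (A1)–(A3). All limits below are in probability.*

*(i) There is $\varepsilon_1>0$ such that, with probability tending to one,*

$$\|x^\dagger-x_z\|^2\ge\min_{c\in\mathbb R^p}\Big\|x^\dagger-\sum_jc_jx_j\Big\|^2+\varepsilon_1.$$

*(ii) The best linear aggregator of all $p$ predictors converges to $f^0$. If $mN\ll p\ll m^2/N$, then also*

$$\big\|\big(1+(N_1^2/N+1)R_0\big)\,x_z-f^0\big\|\to0.$$

*(iii) If $m^2/N\ll p\ll(m/N)^3$, then $x_z/\|x_z\|$ converges to the normalization of $\sum_{j\le s}g_jf_j$.*

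*(iv) Let $v=\pm1$. If $\mathrm{SNR}$ is bounded, the misclassification probability of $\operatorname{sign}x_z$ equals*

$$\mathbb P\big(vf^\lambda(u)+\nu Z_0<0\big)+o_P(1),$$

*where $Z_0$ is an independent standard Gaussian variable. It tends to $1/2$ if $p\ll mN$ or $p\gg(m/N)^3$.*

*Proof.* The uninformative predictors are orthogonal to all functions of $u^0$, including $x^\dagger$. Hence the best aggregator converges to $f^0$. By (14), the excess of $\|x^\dagger-x_z\|^2$ over the minimum in (i) is

$$\|\theta f^\lambda-f^0\|^2+\theta^2\nu^2+o_P(1).$$

If $q/m\to\infty$, then $\delta\to0$, and so

$$D=(1+o(1))\,N\,\mathbb EY^2=(1+o(1))(N_1^2/N+2).\tag{19}$$

For (i), we consider three types of subsequences.

- If $N\to\infty$, then $\theta\to0$.
- If $N$ and $q/m$ are bounded, then $\theta\nu\gtrsim1$.
- If $q/m\to\infty$, then (19) and $N_1^2\ge N$ give $\theta\le(1+2R_0)^{-1}+o(1)$.

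Since $\|f^\lambda\|\le\|f^0\|$ and $f^0\neq0$, the excess stays away from zero in each case.

In (ii) we have $\lambda\to0$ and $\nu\to0$, so the claim follows from (14) and (19). In (iii) we have $\lambda\to\infty$, $\lambda c^\lambda\to g$ and $\mathrm{SNR}\to\infty$, and (14) applies again. In (iv), (14) gives $\|x_z/(\theta\nu)-f^\lambda/\nu-Z\|=o_P(1)$. The asymptotic normality of $Z$ and (18) complete the proof. □

**Remark 1.** In the range (ii), the failure in (i) is caused by a single scalar. If this scalar is refitted by least squares on a fresh sample whose size tends to infinity, however slowly, the rescaled predictor converges to $f^0$. Indeed, $x_z/\theta\to f^0$ and $\mathbb E\,vf^0=\|f^0\|^2$. For classification no correction is needed.

**Remark 2.** The ranges in (ii) and (iii) are nonempty exactly when $N^2\ll m$. The growth condition in (A2) therefore loses only a logarithm.

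## 3. ILLUSTRATIONS

We evaluate Theorem 1 analytically in two standard models.

**Sparse additive classification.** Let $u$ consist of $p$ independent variables, each uniform on the circle, and let $v=\pm1$ be a noisy label. Suppose that $x^\dagger=f_1+\dots+f_s$, where the $f_j$ are nonzero centered functions of $s$ distinct unknown variables.

We give every variable the periodic cubic spline kernel, whose Fourier eigenvalues are $|k|^{-4}$, $k\ne0$, and we use the classical parameter $\alpha=m^{-4/5}$. Then $|\psi|^2=N_1\asymp N\asymp m^{1/5}$, assumptions (A1)–(A3) hold, and $f^0=x^\dagger$. Corollary 1 gives **Table 1**.

**TABLE 1 | Limit behavior of MKL-LFS with $p\asymp m^\kappa$ spline kernels.**

| Range | Training error | Classifier $\operatorname{sign}x_z$ |
|---|---|---|
| $1<\kappa<6/5$ | 0 | error tends to $1/2$ |
| $6/5<\kappa<9/5$ | 0 | error tends to the Bayes error |
| $9/5<\kappa<12/5$ | 0 | score aligns with $\sum_j\lVert f_j\rVert^2f_j$ |
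| $\kappa>12/5$ | 0 | error tends to $1/2$ |

For the second row we use the elementary fact that the excess misclassification error of $\operatorname{sign}x$ is at most $\|x-x^\dagger\|$, applied to $x=x_z/\theta$. In all four rows $\|x_z\|\to0$ in probability, so the squared loss cannot distinguish them. Passing from the first row to the second, we see that adding irrelevant kernels turns a useless classifier into an optimal one.

The dependence of the features on the outputs is essential here. Any method with a fixed kernel, including $K_1+\dots+K_p$ with any regularization parameter, returns a function from a space of dimension at most $m$ determined by the inputs. Let $\Pi$ be the orthogonal projection onto that space. The $p$ copies of $f_j$ in the different variables are orthogonal. Hence the average of $\|\Pi x^\dagger\|^2$ over the positions of the relevant variables is at most $(sm/p)\|x^\dagger\|^2$. On average, such a method is asymptotically uncorrelated with $x^\dagger$ throughout **Table 1**.

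**Linear kernels.** We now take the classification model of Donhauser et al. [15]. The input is standard Gaussian in $\mathbb R^p$, and $v=\pm1$ is a possibly noisy function of one coordinate $u^0$, with $\varrho=\mathbb E\,vu^0>0$. Each coordinate receives the kernel $K(t,t')=tt'$, and $\alpha$ is fixed.

This kernel is unbounded. However, boundedness was used only to prove Lemma 1, which can here be checked directly. For $\mathbf t=(t_i)$ we have

$$\zeta=k\,\langle\mathbf t,e\rangle J\mathbf t,\qquad\tau=k^2\langle\mathbf t,e\rangle^2,\qquad k=\frac{(1+\alpha)m}{|\mathbf t|^2+\alpha m}=1+o_*(1).$$

The moment bounds and parts (b) and (d) follow because $\langle\mathbf t,e\rangle$ and $P\mathbf t$ are independent and Gaussian. The expectation in (c) vanishes by the symmetry $P\mathbf t\mapsto-P\mathbf t$. The bound on $\sup|x|$ is not needed, since $Z$ is exactly Gaussian.

For $p\gg m$ we have $a_0\to1$, $a_1\to3$ and $Nb_1\to15$, and $f_1=\varrho u^0/(1+\alpha)$. Let $\varphi$ be the angle between the weight vector of $x_z$ and the true coordinate direction. By (12) and (14), this angle is acute with probability tending to one, and

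$$\tan^2\varphi=(1+o_P(1))\,\frac mp\left[3(1-\varrho^2)+\frac{15}{\varrho^2}\Big(1-\varrho^2+\frac p{\varrho^2m^2}\Big)^2\right].\tag{20}$$

For the noise models considered in [15], it is shown there that every interpolating linear classifier has squared directional error $2-2\cos\varphi\gtrsim m/p$. By (20), MKL-LFS attains this bound throughout $m\ll p\lesssim m^2$. At $p\asymp m^2$ its error is of order $1/m$.

The upper bounds in [15], which concern maximum-margin classifiers for norms between $\ell_1$ and $\ell_2$, require $p/m$ to exceed a power of $\log m$ and contain a term $\operatorname{polylog}(p)/m$. Formula (20) removes the logarithms at both ends of the range, gives the exact constant, and is achieved by one linear solve. For $p\gg m^2$ the error of MKL-LFS grows again, and the classifiers of [15] eventually become better.

## 4. DISCUSSION

When $\tilde G$ is singular, the comparison with the best linear aggregator proposed in [1] fails in our model. In the window $mN\ll p\ll m^2/N$ it nevertheless survives up to an explicit positive factor. This gives a mechanism by which MKL-LFS can memorize its training set and still classify well. It also shows that accuracy measured by signs says little about its quality as a regression method.

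The theorem is not a quantitative account of the experiments in [1]. It includes proportional growth of $p$ and $m$ with fixed $\alpha$, but those experiments involve dependent variables and several uncentered kernels per variable. Extending the result to such dictionaries, to a growing number of informative kernels, and to the threshold $p/m\to1$ remains open. It would also be interesting to replace the entries of $\mathbf X$ by leave-one-out predictions, as in [4]. We expect this to remove the factor $\theta$ and to widen the window, but we have not proved it.
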